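\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\arsinh}{arsinh}
\begin{document}

\title{A speed limit for the synchronization of coupled oscillators\\ by time-shifted common inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A common noise that travels through a network reaches different oscillators at different times. For uncoupled oscillators these time shifts only relabel the clocks. We prove that in long diffusively coupled chains they cause a transition. We consider identical limit-cycle oscillators with superlinear damping at large amplitude, driven by a nondegenerate additive white noise that is delayed by $\tau$ from each site to the next. For Stuart--Landau oscillators with shear smaller than $\sqrt3$ we find the threshold exactly, at every coupling strength. If the input moves faster than the Fisher--KPP speed of the unstable equilibrium, every sufficiently strong noise synchronizes the chain, uniformly in its length and initial state. If it moves more slowly, no noise does. Apart from a discrete set of shifts, the slow input then carries desynchronized defects along the whole chain, whatever the initial state. For general oscillators that the noise synchronizes when uncoupled, we prove that the threshold at weak coupling $K$ is $\tau\sim\beta^{-1}\ln(1/K)$. Here $\beta$ is the largest growth rate that any input can give to a perturbation of one oscillator. To leading order, the threshold is independent of the noise intensity.
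\end{abstract}

\maketitle

\section{Introduction}

Oscillators can fall into step without interacting, provided that they are exposed to the same fluctuating signal~\cite{PRK,TT,GP}. The signal erases the memory of the initial state, and the response of each oscillator becomes a function of the input alone. For a single unit this mechanism is understood rigorously under broad conditions~\cite{FGS}, which cover the Hopf normal form with small shear~\cite{DELR}. It has also been established for reaction--diffusion systems on small domains~\cite{GT} and for traveling pulses~\cite{KvW}.

Interactions can either support or oppose the effect of a common input. Their interplay has been analyzed for globally coupled populations~\cite{NK,PGRP}, and it is known that coupling can make the response of even two oscillators unreliable~\cite{LSY}. In these population studies the input reaches all units at the same moment. A real signal has a finite speed.

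Bolhasani, Azizi, Valizadeh and Perc~\cite{BAVP} drew attention to the resulting time shifts. Using an averaged phase model of two oscillators, they found that a shift is harmless in the absence of coupling but changes the degree of synchrony in its presence. Synchrony is best when the shift matches the phase difference preferred by the coupling. They pointed to networks, and to multilayer networks in particular, as the setting in which the effect should matter. There the basic question is whether synchronization by a common input survives a finite transmission speed at all. A large network has a feature that a pair lacks: the shifts accumulate, so that a perturbation can travel along with the input and meet the same stretch of noise again at every site.

In this paper we show that this feature imposes a speed limit, and we compute it. We work with the full oscillator equations, with no phase reduction or averaging. For Stuart--Landau chains with moderate shear, some noise intensity synchronizes the chain if the input is faster than the Fisher--KPP speed, and none does if it is slower. For general oscillators with superlinear damping we give upper and lower bounds on the threshold, which agree to leading order at weak coupling. We are not aware of an earlier result of this kind.

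Three older ideas lie behind the mechanism. A population in a moving habitat can persist only if the habitat is slower than the KPP speed~\cite{PL,BDNZ}. Stability in an extended system depends on the velocity of the observer~\cite{DK}. Finally, rare regions of a disorder that is constant along some direction can order by themselves~\cite{Vojta}. In our problem the noise itself creates the moving habitats, and the main tasks are to show that it does so for slow inputs and that nothing else goes wrong for fast ones.

\section{Mathematical framework}

We consider $N$ oscillators with states $X_x\in\R^n$, which obey
\begin{equation}\label{chain}
dX_x=\big[F(X_x)+K(X_{x+1}+X_{x-1}-2X_x)\big]dt+\sigma\,dB(t-x\tau),\qquad x=1,\dots,N,
\end{equation}
with $X_0=X_{N+1}=0$ and $K,\sigma,\tau>0$. Here $B$ is one two-sided standard Brownian motion in $\R^n$. The input travels at speed $1/\tau$, and $s=t-x\tau$ is the \emph{source time}. Subtracting $\sigma B(t-x\tau)$ turns Eq.~\eqref{chain} into an ordinary differential equation, so it is solved path by path. Unless stated otherwise, the chain starts at $t=0$.

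Throughout we make the following assumption.

\medskip\noindent
\textbf{(H)} \emph{The field $F$ is $C^2$, $F(0)=0$, and $\dot z=F(z)$ has a hyperbolic stable limit cycle. There are $L,\kappa>0$ and $p>1$ such that for all $y,v\in\R^n$}
\begin{equation}\label{H}
\langle v,DF(y)v\rangle\le(L-\kappa|y|^p)|v|^2,\qquad \|DF(y)\|\le L(1+|y|^p).
\end{equation}

The canonical example is the Stuart--Landau oscillator on $\mathbb C=\R^2$,
\begin{equation}\label{SL}
F(z)=(\alpha+\ii\omega)z-(1+\ii b)|z|^2z,\qquad \alpha>0,\quad |b|<\sqrt3 .
\end{equation}
It satisfies (H) with $p=2$, because
\begin{equation}\label{SLlog}
\langle v,DF(y)v\rangle\le\big[\alpha-(2-\sqrt{1+b^2})|y|^2\big]|v|^2 .
\end{equation}

We say that the chain \emph{synchronizes} if there is a process $Y$, independent of the choice of $N$, such that
\begin{equation}\label{sync}
\sup_{X(0)}\big|X_x(t)-Y(t-x\tau)\big|\to0\quad\text{in probability as }\min(t,x,N-x)\to\infty .
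\end{equation}
The supremum is over all initial states. Thus, away from the ends, every oscillator forgets its past and reproduces the same waveform, delayed by its own shift. In particular the time-shifted difference $X_{x+1}(t+\tau)-X_x(t)$, whose phase analogue is studied in Ref.~\cite{BAVP}, tends to zero.

In one of our theorems we assume that the given noise synchronizes uncoupled oscillators.

\medskip\noindent
\textbf{(U)} \emph{The flow $\varphi_t$ of $d\xi=F(\xi)dt+\sigma dB$ has a random equilibrium $\xi_*(t)$, that is, a stationary solution determined by the noise. Its top Lyapunov exponent is negative, and $\sup_{|z|\le R}|\varphi_t(z)-\xi_*(t)|\to0$ in probability for every $R$.}

\medskip\noindent
For Eq.~\eqref{SL}, (U) holds at every $\sigma>0$ if $|b|$ is below an explicit positive bound that depends on $\alpha$ and $\sigma$~\cite[Theorems B and C]{DELR}. General criteria are given in Ref.~\cite{FGS}.

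The threshold results from comparing a gain with a loss. For a piecewise continuous path $y$, let $\Pi_y(t)$ solve $\dot\Pi=DF(y(t))\Pi$ with $\Pi(0)=\mathrm{Id}$. The gain is measured by
\begin{equation}
\beta=\lim_{t\to\infty}\frac1t\ln\sup_y\|\Pi_y(t)\|,\qquad
\beta_\tau=\sup_{y\in C^1,\ \tau\text{-periodic}}\frac1\tau\ln\spr\Pi_y(\tau),
\end{equation}
where $\spr$ is the spectral radius. The first limit exists by submultiplicativity. Every smooth path is the response of one oscillator to some input, so $\beta$ is the largest growth rate that an input can produce. We show in Lemma~\ref{growth} that $0<\beta\le L$, that $\beta_\tau\le\beta$, and that $\beta_\tau\to\beta$ as $\tau\to\infty$.

The loss is the rate at which a diffusing perturbation decays when observed at speed $1/\tau$,
\begin{equation}\label{I}
I(\tau)=\sup_{\mu>0}\big[\mu-2K(\cosh\mu\tau-1)\big]
=\frac1\tau\arsinh\frac1{2K\tau}+2K-\sqrt{4K^2+\tau^{-2}} .
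\end{equation}
It decreases strictly from $\infty$ to $0$ as $\tau$ increases.

\section{Results}

We begin with arbitrary coupling strength.

\begin{theorem}\label{T1}
Assume (H) and fix $K,\tau>0$.

(a) If $\beta<I(\tau)$, the chain synchronizes for all sufficiently large $\sigma$. More precisely, there are $\gamma>0$, a stationary process $Y$ and a tight family of random variables $\Gamma(s)$ such that, almost surely, for all $N$, all initial states, all $1\le x\le N$ and all $t\ge1$,
\begin{equation}\label{rate}
|X_x(t)-Y(t-x\tau)|\le\Gamma(t-x\tau)\big(e^{-\gamma t}+e^{-\gamma x}+e^{-\gamma(N-x)}\big).
\end{equation}

(b) If $\beta_\tau>I(\tau)$, the chain does not synchronize for any $\sigma>0$.
\end{theorem}

By (b), every oscillator satisfying (H), at every nonzero coupling, has a speed below which no noise synchronizes the chain. When the coupling is weak the two bounds merge, and the noise need not be strong.

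\begin{theorem}\label{T2}
Assume (H), and fix $\sigma>0$ for which (U) holds. For every $\delta\in(0,1)$ there is $K_0>0$ such that for $0<K<K_0$:

(a) the chain synchronizes, with the bound \eqref{rate}, if $\tau\le(1-\delta)\beta^{-1}\ln(1/K)$;

(b) the chain does not synchronize if $\tau\ge(1+\delta)\beta^{-1}\ln(1/K)$.
\end{theorem}

The negative Lyapunov exponent in (U) does not enter this threshold. What matters is the most destabilizing input, however unlikely it is.

For Stuart--Landau oscillators the bounds coincide at every $K$, and we can also show that the failure occurs for every initial state.

\begin{theorem}\label{T3}
Let $F$ be given by Eq.~\eqref{SL}, let $K>0$, and define $\tau_c$ by $I(\tau_c)=\alpha$, that is,
\begin{equation}\label{KPP}
\frac1{\tau_c}=\min_{\lambda>0}\frac{\alpha+2K(\cosh\lambda-1)}{\lambda}.
\end{equation}

(a) If $\tau<\tau_c$, the chain synchronizes for all sufficiently large $\sigma$. If $\tau>\tau_c$, it does not synchronize for any $\sigma>0$.

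(b) Let $\tau>\tau_c$, $\omega\tau\notin2\pi\mathbb Z$ and $\sigma>0$. There are constants $c>0$ and $x_0$, and a stationary random set $\mathcal D\subset\R$ of positive density, determined by the noise alone, with the following property. For every $s\in\mathcal D$ with $s\ge\tau+1$, every $N$ and every initial state,
\begin{equation}\label{defect}
\big|X_{x+1}\big(s+(x+1)\tau\big)-X_x(s+x\tau)\big|\ge c\qquad\text{for all }x_0\le x\le N-2 .
\end{equation}
\end{theorem}

The right side of Eq.~\eqref{KPP} is the Fisher--KPP speed at which a perturbation of the unstable state $z=0$ invades the lattice~\cite{Wein}. It does not depend on $\omega$, $b$ or $\sigma$. For $\alpha=\omega=1$, $b=0$ and $K=0.01$ we get $\tau_c\approx2.67$, which is less than half a period. The transition can therefore occur in the range of shifts considered in Ref.~\cite{BAVP}. For $b=0$, the excluded values $\omega\tau\in2\pi\mathbb Z$ are those at which the shift matches the in-phase state preferred by the coupling. Part (a) shows that even this resonance does not synchronize a long chain once $\tau>\tau_c$.

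The mechanism is as follows. Occasionally the noise pushes every oscillator close to $z=0$, stays quiet for a while, and then resets the oscillator again. In the chain this episode is a window of instability that moves at speed $1/\tau$. If the window is slow enough, an oscillation keeps up with it indefinitely. Its phase is handed on by the coupling and is not set by the input, so neighbors differ by about $\omega\tau$ in shifted phase. These are the defects in Eq.~\eqref{defect}. If the input is fast, every perturbation falls behind the window and is damped by the typical noise that follows.

Theorems~\ref{T1} and~\ref{T2} also hold for multilayer networks. Replace each site by a copy of an arbitrary finite graph with diffusive coupling and weighted degrees at most $dK$, for a fixed $d$. Couple corresponding nodes of adjacent layers as in Eq.~\eqref{chain}, and give all nodes of layer $x$ the input $\sigma\,dB(t-x\tau)$. The conditions on $\tau$ are then unchanged, and the constants depend on the graph only through $d$ (see Appendices 3 and 5).

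\section{Summary}

We have shown that the transmission speed of a common noise decides whether it can synchronize a long chain of coupled oscillators. The critical speed is that at which the most strongly amplified perturbation can spread through the coupling. We determined it exactly for Stuart--Landau oscillators with $|b|<\sqrt3$, and to leading order at weak coupling for all oscillators satisfying (H) and (U).

The results have limits. For general $F$ and fixed $K$ they leave open the range $\beta_\tau\le I(\tau)\le\beta$, which for Stuart--Landau oscillators is the single point $\tau_c$. For general $F$, the failure that we prove is a lasting dependence on the initial state. The defects come from rare stretches of noise, and we have not estimated their density or amplitude, which may be very small. The proofs also use that the noise acts in all directions of the state space. Whether scalar inputs or pure phase models obey a similar law remains open.

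\appendix*
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}
\section{Proofs}

Constants $C$ may change from line to line. They never depend on $N$ or on the initial state.

\subsection{Growth rates}

Put $A(y,z)=\int_0^1DF(y+u(z-y))\,du$, so that $F(z)-F(y)=A(y,z)(z-y)$. By homogeneity and compactness, $\int_0^1|y+u(z-y)|^pdu$ is at least a positive multiple of $|y|^p+|z-y|^p$. After decreasing $\kappa$ we therefore have
\begin{equation}\label{secant}
\langle v,A(y,z)v\rangle\le\big(L-\kappa|y|^p-\kappa|z-y|^p\big)|v|^2 .
\end{equation}
Also $|F(y)|\le C(1+|y|^{p+1})$.

\begin{lemma}\label{growth}
(i) For every $\beta'>\beta$ there is a norm $|\cdot|_*$ in which all matrices $A(y,z)$ have logarithmic norm at most $\beta'$.
(ii) $\beta_\tau\le\beta\le L$, and $\beta_\tau\to\beta$ as $\tau\to\infty$.
(iii) $\beta>0$.
\end{lemma}

\begin{proof}
(i) Following Rota and Strang~\cite{RS}, let $|v|_*=\sup_{t\ge0,\,y}e^{-\beta't}|\Pi_y(t)v|$. Concatenating paths gives $\|e^{tDF(y)}\|_*\le e^{\beta't}$ for every $y\in\R^n$. So $DF(y)$ has logarithmic norm at most $\beta'$, and the logarithmic norm is convex.

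(ii) The inequalities follow from the definitions and Eq.~\eqref{H}. The Berger--Wang theorem~\cite{BW} states that the joint spectral radius of a bounded set of matrices equals $\limsup_k\sup(\spr P_k)^{1/k}$, where $P_k$ ranges over products of $k$ members. Apply it to the set of all $\Pi_y(1)$. For $\beta''<\beta$ we obtain $k$ and $y$ with $\spr\Pi_y(k)>e^{\beta''k}$. By approximation, $y$ can be taken smooth and $k$-periodic. The inequality persists when $y$ is rescaled in time to any period $k'$ close to $k$. Every large $\tau$ is an integer multiple of such a $k'$, so $\beta_\tau>\beta''$.

(iii) Let $y_0(t)$ be the limit cycle, $T$ its period, and $J(t)=DF(y_0(t))$. Let $\Psi$ be the periodic solution of $\dot\Psi=-J^{\mathsf T}\Psi$ with $\langle\Psi,\dot y_0\rangle=1$. For a $T$-periodic $h$, the simple Floquet multiplier $1$ of the path $y_0+\varepsilon h$ has $\varepsilon$-derivative
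\[
\int_0^T\langle\Psi,D^2F(y_0)[h,\dot y_0]\rangle\,dt=\int_0^T\langle\dot J^{\mathsf T}\Psi,h\rangle\,dt .
\]
If $\dot J^{\mathsf T}\Psi\not\equiv0$, some periodic path thus has a multiplier larger than $1$, and $\beta>0$. Otherwise $\dot\Psi$ is also a periodic solution of the adjoint equation, so it is a constant multiple of $\Psi$. By periodicity $\Psi$ is then constant. This contradicts $\int_0^T\langle\Psi,\dot y_0\rangle dt=T$.
\end{proof}

\subsection{A bound that is uniform in the chain length}

Write $\Delta Z_x=Z_{x+1}+Z_{x-1}-2Z_x$ and $\Delta_\tau y(s)=y(s+\tau)+y(s-\tau)-2y(s)$. Let $y$ be a path such that $\sigma B-y$ is $C^1$. Put $Z_x(t)=X_x(t)-y(t-x\tau)$ for $0\le x\le N+1$. With $s=t-x\tau$, Eq.~\eqref{chain} becomes
\begin{equation}\label{Z}
\dot Z_x=F(y(s)+Z_x)-F(y(s))+K\Delta Z_x+f(s),\qquad f=(\sigma B-y)'+F(y)+K\Delta_\tau y .
\end{equation}
By Eq.~\eqref{secant}, $z_x=|Z_x|$ satisfies, for almost every $t$,
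\begin{equation}\label{z}
\dot z_x\le\big(L-\kappa|y(s)|^p\big)z_x-\kappa z_x^{p+1}+K\Delta z_x+|f(s)| .
\end{equation}

\begin{lemma}\label{apriori}
Let $0\le K(1+\tau)\le\bar K$ and $\Theta\ge1$, and let $\Xi:\R\to[1,\infty)$ be $1$-Lipschitz. Suppose that $|f|\le(\Theta\Xi)^{p+1}$ and $|y|\le\Theta\Xi+g$, where $g\ge0$ and $\int g\le1$. Then every solution started at time $t_0$ satisfies
\[
|Z_x(t)|\le C\Theta\,\Xi(t-x\tau)\qquad(1\le x\le N,\ t\ge t_0+1),
\]
where $C$ depends only on $F$ and $\bar K$. If $\max_{1\le x\le N}|Z_x(t_0)|\le1$, the bound holds for all $t\ge t_0$.
\end{lemma}

\begin{proof}
Let $\dot\psi=-\frac\kappa2\psi^{p+1}$ with $\psi(t_0)=\max_{1\le x\le N}z_x(t_0)$. Then $\psi$ is nonincreasing and $\psi(t_0+1)\le(p\kappa/2)^{-1/p}$. Put
\[
\bar z_x(t)=C_1\Theta\,\Xi(t-x\tau)+\psi(t)+G(t),\qquad G(t)=K\int_{t_0}^t\big[g(u)+g(u-(N+1)\tau)\big]du\le2K .
\]
For large $C_1$ we have
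\[
L\bar z_x-\kappa\bar z_x^{p+1}\le-\tfrac{3\kappa}4\big[(C_1\Theta\Xi)^{p+1}+\psi^{p+1}\big].
\]
Moreover $K\Delta\bar z_x\le2\bar KC_1\Theta$ and $\dot{\bar z}_x\ge-C_1\Theta-\frac\kappa2\psi^{p+1}+\dot G$. At $x=0$ and $x=N+1$, $z_x$ exceeds $\bar z_x$ by at most $g(t-x\tau)$, and $\dot G$ compensates for this excess. Hence $\bar z$ is a supersolution of Eq.~\eqref{z} once $C_1$ is large. The comparison principle for cooperative systems gives $z\le\bar z$.
\end{proof}

Define the stationary processes
\begin{equation}\label{eta}
\eta(s)=B(s)-\int_{s-1}^sB(u)\,du,\qquad
\Xi(s)=1+\sup_{u\in\R}\Big[\max_{|v|\le1}|B(u+v)-B(u)|-|s-u|\Big].
\end{equation}
Almost surely $\Xi$ is finite and $1$-Lipschitz. It dominates $|\eta|$ and $|(B-\eta)'|=|B(s)-B(s-1)|$. Lemma~\ref{apriori} with $y=\sigma\eta$, $g=0$ and $\Theta=C(1+\sigma)$ gives
\begin{equation}\label{tame}
|X_x(t)|\le C_*(1+\sigma)\,\Xi(t-x\tau)\qquad(t\ge t_0+1),
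\end{equation}
where $C_*$ depends only on $F$ and $\bar K$. This $\Xi$ is used throughout the next subsection.

\subsection{Fast inputs: proofs of Theorems \ref{T1}(a) and \ref{T2}(a)}

We take $\bar K=K(1+\tau)$ for Theorem~\ref{T1} and $\bar K=1$ for Theorem~\ref{T2}. Fix $\beta'>\beta$ and the norm of Lemma~\ref{growth}(i). Divide the source time into blocks $[j\ell,(j+1)\ell]$. Call a path $\xi$ on a block \emph{admissible} if
\[
d\xi=(F(\xi)+h)\,ds+\sigma\,dB,\qquad |\xi|\le C_*(1+\sigma)\Xi,\qquad |h|\le4K(1+\tau)C_*(1+\sigma)\Xi .
\]
If Eq.~\eqref{tame} holds at a site and its two neighbors, the trajectory of that site is admissible as a function of $s$.

Given $Q>0$, call a block \emph{good} if, for any two admissible paths $\xi,\xi'$, the propagator of $\dot v=A(\xi,\xi')v$ across the block has $*$-norm at most $e^{-Q\ell}$. Otherwise call it \emph{bad}. This is a measurable property of the noise, since the admissible paths form a compact set that depends upper semicontinuously on $(B,\Xi)$. It does not refer to any particular site.

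\begin{lemma}\label{good}
(i) For fixed $K,\tau,\ell,Q$, the probability that a block is good tends to $1$ as $\sigma\to\infty$.

(ii) Under (U) there is $Q>0$ with the following property. For every $\epsilon>0$ there is $\ell$ such that a block is good with probability at least $1-\epsilon$ whenever $K(1+\tau)$ is sufficiently small.
\end{lemma}

\begin{proof}
(i) If the block is bad, Eq.~\eqref{secant} yields an admissible path with $\int|\xi|^p\le C$, where $C$ does not depend on $\sigma$. For $\sigma\ge1$ this gives $\int(|F(\xi)|+|h|)\le C\sigma\max\Xi$, the maximum being over the block. Hence $B-\xi/\sigma$ has total variation at most $C\max\Xi$ on the block, while $\|\xi/\sigma\|_{L^p}\le C/\sigma$. If this happens along a sequence $\sigma\to\infty$, then $B$ has bounded variation on the block, by lower semicontinuity of the variation. That event has probability zero.

(ii) Let $a(u,t)$ be the supremum of the logarithm of the Euclidean norm of the propagator of $A(\xi,\xi')$ from $u$ to $t$, over all pairs of uncoupled solutions started at time $u$. It is subadditive, and $a(u,t)\le L(t-u)$.

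By Eq.~\eqref{tame} with $K=0$, the set $\varphi_1(\R^n)$ is bounded. So (U) implies $\sup_{z\in\R^n}|\varphi_t(z)-\xi_*(t)|\to0$ in probability. Choose $T$ with $\EE\ln\|D\varphi_T(\xi_*(0))\|<0$. Let $a_j$ be defined like $a(jT,(j+1)T)$, but using only solutions started at time $0$. Then $a_j\le LT$, and $a_j$ converges in law to $\ln\|D\varphi_T(\xi_*(0))\|$. Thus $\limsup\EE a_j<0$. Since $a(0,kT)\le\sum_{j<k}a_j$, we get $\EE a(0,kT)<0$ for some $k$.

By Kingman's theorem, $a(0,\ell)/\ell$ converges almost surely, along multiples of $kT$, to a constant smaller than $-2Q$ for some $Q>0$. For large $\ell$, with probability at least $1-\epsilon/2$, all pairs of uncoupled solutions therefore have propagators of $*$-norm at most $\frac12e^{-Q\ell}$. As $K(1+\tau)\to0$, admissible paths approach uncoupled solutions uniformly, by Gronwall's inequality. The claim follows.
\end{proof}

Let $\rho(s)=-Q$ on good blocks and $\rho(s)=\beta'$ on bad blocks, and put $M=e^{2(\beta'+Q)\ell}$. We now construct a weight that travels with the input.

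\begin{lemma}\label{weight}
Under the hypotheses of Theorem~\ref{T1}(a) with $\sigma$ large, or of Theorem~\ref{T2}(a) with $K$ small, one can choose $\beta',Q,\ell$ and $\gamma>0$ so that the following holds. There is a Lipschitz process $H\ge0$, stationary under shifts by $\ell$, with $\Xi\le Ce^H$ and
\begin{equation}\label{star}
H'(s)\ge\gamma+\rho(s)-2K+MKe^\gamma\big(e^{H(s+\tau)-H(s)}+e^{H(s-\tau)-H(s)}\big)\quad\text{a.e.}
\end{equation}
\end{lemma}

\begin{proof}
Let $0<\nu\le\mu$. Let $\mathcal B$ be the union of $\{\Xi>R\}$ with the bad blocks, or with their $\tau$-neighborhoods. As in the construction of a stationary queue~\cite{Loynes}, put
\[
H(s)=\sup_{u\le s}\int_u^s\big(\mu\mathbf 1_{\mathcal B}-\nu\mathbf 1_{\R\setminus\mathcal B}\big).
\]
If $\mathcal B$ has density less than $\nu/(\mu+\nu)$, the ergodic theorem shows that $H$ is finite. Then $-\nu\le H'\le\mu$ almost everywhere, and $H'=\mu$ almost everywhere on $\mathcal B$. As $\Xi$ is $1$-Lipschitz, $H\ge\mu(\Xi-R)$. Hence $\Xi\le(R+1/\mu)e^H$.

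\emph{Strong noise.} Since $\beta<I(\tau)$, we can choose $\beta'>\beta$ and $\mu>0$ with $\beta'+2K(\cosh\mu\tau-1)<\mu$. Let $\nu=\mu$ and $Q=\mu+1+4Ke^{1+\mu\tau}$. Choose $\gamma\le1$ and $\ell$ so small that $M\le2$ and
\[
\gamma+\beta'-2K+2MKe^\gamma\cosh\mu\tau\le\mu .
\]
Include the $\tau$-neighborhoods of the bad blocks in $\mathcal B$. The density of $\mathcal B$ is at most $\PP(\Xi(0)>R)+(1+2\tau/\ell)\PP(\text{a block is bad})$. By Lemma~\ref{good}(i) it is less than $1/2$ for large $R$ and $\sigma$. On a bad block $H'=\mu$ and $H(s\pm\tau)-H(s)=\pm\mu\tau$, which gives Eq.~\eqref{star}. On a good block the right side of Eq.~\eqref{star} is at most $-\mu\le H'$.

\emph{Weak coupling.} Choose $\beta<\beta'<\mu<\beta/(1-\delta)$. Then $Ke^{\mu\tau}$ and $K(1+\tau)$ tend to zero as $K\to0$, uniformly in the allowed range of $\tau$. Take $Q$ from Lemma~\ref{good}(ii), and put $\nu=\min(\mu,Q/2)$ and $\gamma=\frac12\min(\mu-\beta',Q/2)$. Include only the bad blocks themselves in $\mathcal B$. Choose $R$ and $\ell$ so that the density condition holds for all small $K$. This fixes $M$. The last term of Eq.~\eqref{star} is at most $2MKe^{\gamma+\mu\tau}$, which is less than $\gamma$ for small $K$. Now Eq.~\eqref{star} follows from $\mu\ge2\gamma+\beta'$ on bad blocks and from $-\nu\ge2\gamma-Q$ on good blocks.
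\end{proof}

Let $X$ and $X'$ satisfy the differential equation in \eqref{chain} for $x_-<x<x_+$ and $t\ge t_1$, and let both obey the bound \eqref{tame} for $x_-\le x\le x_+$ and $t\ge t_1$. Any time interval contains at most two incomplete blocks. So the propagator of $A(X_x,X_x')$ from $u$ to $t$ has $*$-norm at most $M\exp\int_{u-x\tau}^{t-x\tau}\rho$.

By Duhamel's formula, $|X_x-X_x'|_*$ is therefore bounded by any supersolution of
\begin{equation}\label{lin}
\dot v_x=\big(\rho(t-x\tau)-2K\big)v_x+MK(v_{x-1}+v_{x+1})
\end{equation}
that dominates $M|X-X'|_*$ at $t=t_1$ and at $x=x_\pm$. By Eq.~\eqref{star}, the products of $e^{H(t-x\tau)}$ with $e^{-\gamma t}$ and with $e^{\pm\gamma x}$ are supersolutions. Using $\Xi\le Ce^H$, we obtain
\begin{equation}\label{box}
|X_x(t)-X'_x(t)|\le Ce^{H(t-x\tau)}\big(e^{-\gamma(t-t_1)}+e^{-\gamma(x-x_-)}+e^{-\gamma(x_+-x)}\big).
\end{equation}

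Let $Y_k(s)$ be the state at time $s$ of site $0$ in the chain on $-k<x<k$, started from zero at time $-k$. By Eq.~\eqref{box}, $Y_k$ converges to a process $Y$. The limit does not change if all starting times are shifted by a constant, so $Y$ is stationary.

Given a solution of Eq.~\eqref{chain} and a site $x$, the relabeled family $\tilde X_j(t)=X_{x+j}(t+x\tau)$ is driven by $B(t-j\tau)$. It obeys Eq.~\eqref{tame} for $-x\le j\le N+1-x$ and $t\ge1-x\tau$. Compare it at $j=0$ with the chain defining $Y_k$, using Eq.~\eqref{box}, and let $k\to\infty$. This gives Eq.~\eqref{rate} with $\Gamma=Ce^H$, which is a tight family. Theorems~\ref{T1}(a) and~\ref{T2}(a) are proved.

In the multilayer case we use the same supersolutions, taken constant on each layer. The bound on $h$ gains a factor $1+d$, and the right side of Eq.~\eqref{star} gains a term $(M-1)dK$. This term can be made arbitrarily small in both cases of Lemma~\ref{weight}, so the proof goes through.

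\subsection{Reduction to a moving window}

Fix an integer $m\ge2$, a number $\theta\in[0,\tau]$ and a compactly supported $C^1$ path $\bar y$. Put $a=(m-1)\tau+\theta$. Call a site $x\ge1$ \emph{active} at time $t$ if $0\le t-x\tau\le a$.

The \emph{window system} is the following deterministic model. An active site obeys Eq.~\eqref{Z} with $y=\bar y$ and $f=0$, starting from $Z_x=0$ when it becomes active. Inactive sites $x\ge1$ are held at zero, and $Z_0(t)=-\bar y(t)$. We record the state by
\begin{equation}\label{U}
U_j=\big(Z_{j-i}(j\tau)\big)_{i=1}^{m-1},
\end{equation}
where entries with $j-i\le0$ are set to zero. Thus $U_1=0$. The window system defines maps $U_{j+1}=\Phi_j(U_j)$.

For $j\ge m+1$ no active site is adjacent to site $0$, and $\Phi_j=\Phi$ does not depend on $j$. The map $\Phi$ is $C^1$ in $U$, is jointly continuous in $(U,\theta,\bar y)$, and satisfies $\Phi(0)=0$.

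The next lemma shows that the noise realizes the window system with positive probability. It isolates the window by tall thin spikes, in the spirit of vibrational control~\cite{Meerkov}.

\begin{lemma}\label{reduce}
Fix $K,\tau,\sigma,m,\theta,\bar y$ and $\epsilon>0$. There are an event $E$ of positive probability and, on $E$, a path $y$ with the following property. For any $N$ and any solution of Eq.~\eqref{chain} started at time $t_0$, define $U_j$ by Eq.~\eqref{U} from $Z_x(t)=X_x(t)-y(t-x\tau)$. Then
\[
|U_{j+1}-\Phi_j(U_j)|\le\epsilon
\]
in each of the following cases:

(i) $t_0\le-1$ and $1\le j\le N-1$;

(ii) $t_0=j_0\tau$, $m+1\le j_0\le j\le N-1$, $|U_{j_0}|\le1$, and $Z_x(t_0)=0$ at all sites $1\le x\le N$ not recorded in $U_{j_0}$.
\end{lemma}

\begin{proof}
Let $\mathcal R=[-\tau,0]\cup[a,a+\tau]$. Since $p>1$, there are smooth paths $c_k$ supported in $\mathcal R$ such that $\int|c_k|\to0$, while $\int_J|c_k|^p\to\infty$ uniformly over intervals $J\subset\mathcal R$ of any fixed length. A comb of increasingly dense, tall and thin spikes has this property. Put $y^0=\bar y+c_k$ and
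\[
w(s)=\int_0^s\big[\dot y^0-F(y^0)-K\Delta_\tau y^0\big],\qquad \tilde B=B-w/\sigma .
\]
The integrand is continuous and has compact support. Let
\[
E=\{|\tilde B(s)|\le\epsilon'(1+|s|)\text{ for all }s\}.
\]
A centered Gaussian measure on a separable Banach space gives positive mass to every ball around the origin. Together with the Cameron--Martin theorem, this gives $\PP(E)>0$ for every $\epsilon'>0$.

Define $\tilde\eta$ from $\tilde B$ as in Eq.~\eqref{eta}, and take $y=y^0+\sigma\tilde\eta$. In Eq.~\eqref{Z} we then have
\[
f(s)=\sigma\big(\tilde B(s)-\tilde B(s-1)\big)+F(y(s))-F(y^0(s))+K\sigma\Delta_\tau\tilde\eta(s).
\]
Choose $\epsilon'$ so small, depending on $k$, that on $E$
\[
|f(s)|\le k^{-1}(1+|s|)^{p+1},\qquad|y(s)-y^0(s)|\le k^{-1}(1+|s|)\qquad(s\in\R).
\]
For large $k$, apply Lemma~\ref{apriori} with the function $1+|s|$ in place of $\Xi$, with $\Theta=1+\max|\bar y|$ and with $g=|c_k|$. It gives $|Z_x(t)|\le C_0$ whenever $1\le x\le N$ and $t-x\tau\in[-2\tau,a+2\tau]$. This holds for $t\ge0$ in case (i) and for $t\ge t_0$ in case (ii). The constant $C_0$ does not depend on $k$.

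Let $0<\ell_0<\tau$. Suppose that site $x$ has source time in $\mathcal R$ throughout $[t-\ell_0,t]$, and that the last bound is valid there. Integrating Eq.~\eqref{z} gives
\[
|Z_x(t)|\le C\exp\Big(-\kappa\int_{s-\ell_0}^s|y|^p\Big)+C\Big(\ell_0+\int|c_k|\Big)\le C\ell_0+o(1)\qquad(k\to\infty).
\]
The term $\int|c_k|$ accounts for a neighbor at $0$ or $N+1$.

Now consider one step $j\tau\le t\le(j+1)\tau$. Every inactive neighbor $x\ge1$ of an active site has source time in $\mathcal R$. It is bounded by $C_0$, and by $C\ell_0+o(1)$ outside a set of times of measure $O(\ell_0)$. The site that becomes active at time $j\tau$ starts from a value of size at most $C\ell_0+o(1)$. While site $1$ is active, $Z_0(t)+\bar y(t)$ is $o(1)$ in $L^1$. Finally, $f$ and $y-\bar y$ are $o(1)$ on $[0,a]$.

The active sites thus solve the window system up to an error $C\ell_0+o(1)$ in the initial value and in the $L^1$ norm of the forcing. Gronwall's inequality proves the lemma, on choosing first $\ell_0$ small and then $k$ large.
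\end{proof}

Suppose that $\bar y$ agrees on $[0,m\tau]$ with a $\tau$-periodic path, and let $\Pi=\Pi_{\bar y}(\tau)$. At any given time all active sites then have the same Jacobian, so
\begin{equation}\label{tensor}
D\Phi(0)=W(a)\otimes\Pi .
\end{equation}
Here $W(a)$ is the $(m-1)\times(m-1)$ matrix of the window system with $n=1$ and $F=0$. Its entry $W_{ii'}$ is the probability that a random walk, jumping at rate $K$ in each direction, goes from site $j-i'$ at time $j\tau$ to site $j+1-i$ at time $(j+1)\tau$ while occupying only active sites.

\begin{lemma}\label{perron}
The function $r(a)=\spr W(a)$ is continuous and strictly increasing on $[\tau,\infty)$, with $r(\tau)=0$ and $\lim_{a\to\infty}r(a)\ge e^{-\tau I(\tau)}$. For $a>\tau$ it is a simple eigenvalue, and all other eigenvalues have smaller modulus. Its right eigenvector is positive. Its left eigenvector is positive, except that the last entry vanishes when $\theta=0$.
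\end{lemma}

\begin{proof}
For $\theta>0$ all entries of $W$ are positive and strictly increasing in $\theta$. For $\theta=0$ the last column vanishes and the other entries are positive. The leading $(m-2)\times(m-2)$ block is then the matrix for $m-1$ and $\theta=\tau$. The Perron--Frobenius theorem gives all the claims except the limit.

For every $k$ we have $r(a)^k\ge(W^k)_{ii}$. Take $i=\lfloor m/2\rfloor$ and let $a\to\infty$. The right side tends to the probability that the unrestricted walk has displacement exactly $k$ at time $k\tau$. The displacement at time $\tau$ has logarithmic moment generating function $2K\tau(\cosh\lambda-1)$. By exponential tilting and the local limit theorem, the probability is $e^{-k\tau I(\tau)+o(k)}$. Take $k$th roots and let $k\to\infty$.
\end{proof}

\subsection{Slow inputs: proofs of Theorems \ref{T1}(b), \ref{T2}(b) and \ref{T3}(a)}

Let $\beta_\tau>I(\tau)$, and choose a $\tau$-periodic $C^1$ path with $\spr\Pi>e^{\tau I(\tau)}$. By Lemma~\ref{perron} there is $a_c>\tau$ with $r(a_c)\spr\Pi=1$. Write $a_c=(m-1)\tau+\theta_c$ with $\theta_c\in[0,\tau)$, and let $\bar y$ agree with the periodic path on $[0,m\tau]$.

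Take $\theta$ slightly larger than $\theta_c$. By Eq.~\eqref{tensor}, the eigenvalues of $D=D\Phi(0)$ are products of eigenvalues of $W$ and $\Pi$. Those of modulus $r(a)\spr\Pi$ lie outside the unit circle, and by continuity all others lie inside. So $D$ has a hyperbolic splitting $V^u\oplus V^s$ with $V^u\ne\{0\}$. Let $P^u$ be the projection on $V^u$. Choose norms in which $D^{-1}|_{V^u}$ and $D|_{V^s}$ have norm at most $\lambda<1$, and use the maximum of the two norms on the sum.

Use Lemma~\ref{reduce}(ii) with $U_{j_0}=u\in V^u$, and write
\[
e_i(u)=U_{j_0+i+1}-DU_{j_0+i}.
\]
These are continuous functions of $u$. Choose $\varrho>0$ and then $\epsilon$ so small that $\|U\|\le\varrho$ implies $|U|\le1$, and that on $E$
\[
\|e_i\|\le(1-\lambda)\varrho/2\qquad\text{whenever }\|u\|\le\varrho\text{ and }\|U_{j_0+i}\|\le\varrho .
\]
Let $\tilde e_i$ be the radial retraction of $e_i$ onto the ball of radius $(1-\lambda)\varrho/2$.

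Fix $k\le N-j_0$ and a target $u^*\in V^u$ with $\|u^*\|\le\varrho/2$. The continuous map
\[
u\mapsto D^{-k}u^*-\sum_{i=0}^{k-1}D^{-1-i}P^u\tilde e_i(u)
\]
sends the ball of radius $\varrho$ in $V^u$ into itself. By Brouwer's theorem it has a fixed point $u$. Define $\tilde U_0=u$ and $\tilde U_{i+1}=D\tilde U_i+\tilde e_i(u)$. Then $P^u\tilde U_k=u^*$. Summing geometric series, backward on $V^u$ and forward on $V^s$, gives $\|\tilde U_i\|\le\varrho$ for all $i\le k$. By induction, $\tilde e_i=e_i$ and $\tilde U_i=U_{j_0+i}$.

Hence, on $E$, the vector $P^uU_{j_0+k}$ takes every value in a fixed ball as the initial state varies. At one of the $m-1$ recorded sites, the set of possible states therefore has diameter at least some $c>0$. Neither $c$ nor $E$ depends on $k$, $j_0$ or $N$.

Now take $j_0=k+m+1$ and $N=4j_0$. Shift the origin of time, and with it the noise, so that the chain starts at $t=0$. With probability at least $\PP(E)$, one of the sites $2k+2,\dots,2k+m$ has a set of possible states of diameter at least $c$ at time $k\tau$. As $k\to\infty$ this contradicts Eq.~\eqref{sync}, and Theorem~\ref{T1}(b) is proved. The multilayer case follows by using initial states that are constant on each layer.

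For $K\le\frac12$ and $\tau\ge2$, Eq.~\eqref{I} gives
\[
I(\tau)\le\tau^{-1}\ln\big(1+1/(K\tau)\big)\le\tau^{-1}\ln(1/K).
\]
In the range of Theorem~\ref{T2}(b), with $K$ small, this is at most $\beta/(1+\delta)$. By Lemma~\ref{growth}(ii) it is then less than $\beta_\tau$. So Theorem~\ref{T2}(b) follows from Theorem~\ref{T1}(b).

For the Stuart--Landau oscillator, Eq.~\eqref{SLlog} gives $\beta\le\alpha$, and the path $y\equiv0$ gives $\beta_\tau\ge\alpha$. Thus $\beta_\tau=\beta=\alpha$, and Theorem~\ref{T3}(a) follows from Theorem~\ref{T1}.

\subsection{Defects: proof of Theorem \ref{T3}(b)}

We find a region that traps the window system and in which the state rotates at every step. We then show that the upstream end of the chain always feeds the state into this region.

Let $a_c=(m-1)\tau+\theta_c$, with $\theta_c\in[0,\tau)$, solve $e^{\alpha\tau}r(a_c)=1$. Take $\theta\ge\theta_c$ close to $\theta_c$, and
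\[
\bar y(s)=-\varepsilon e^{\ii\omega s}\psi(s),
\]
where $\psi\ge0$ is smooth, nonzero and supported in $(\tau,a_c)$. Write $\Phi_{\theta,\varepsilon}$ for the resulting map of $\mathbb C^{m-1}$, and put $D_\theta=e^{(\alpha+\ii\omega)\tau}W(a)$. The nonlinearity is cubic, so uniformly in $\theta$
\begin{equation}\label{cubic}
|\Phi_{\theta,\varepsilon}(U)-D_\theta U|\le C(|U|+\varepsilon)^2|U|\qquad(|U|,\varepsilon\le1).
\end{equation}

Let $q_\theta$ and $l_\theta$ be the right and left Perron vectors of $W(a)$, continuous in $\theta$ and with $l_\theta\cdot q_\theta=1$. Write $U=uq_\theta+v$ with $u=l_\theta\cdot U\in\mathbb C$. Then $D_\theta$ multiplies $u$ by $\Lambda e^{\ii\omega\tau}$, where $\Lambda=e^{\alpha\tau}r(a)\ge1$. In a suitable fixed norm, $\|D_\theta v\|\le\lambda\|v\|$ with $\lambda<1$, for all $\theta$ near $\theta_c$. For $0<\chi\le1$ define
\[
\mathcal C=\{U:\|v\|\le\chi|u|\},\qquad \mathcal L(U)=\sum_i(l_{\theta_c})_i|U_i| ,
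\]
where $U_i$ now denotes the $i$th entry of $U$. For $\theta$ near $\theta_c$, the quantities $|U|$, $|u|$ and $\mathcal L(U)$ are uniformly comparable on $\mathcal C$. Primes will denote images under $\Phi_{\theta,\varepsilon}$.

\emph{Step 1: rotation.} We have $|\Lambda e^{\ii\omega\tau}-1|\ge|e^{\ii\omega\tau}-1|>0$, and the first entry of $q_\theta$ is bounded below. Choose $\chi$ small and then $\varrho$ small. By Eq.~\eqref{cubic} there is $c_1>0$ such that
\begin{equation}\label{cone}
\|v'\|<\chi|u'|,\qquad|u'|\ge|u|/2,\qquad|U_1'-U_1|\ge c_1|u|
\end{equation}
whenever $\theta$ is near $\theta_c$, $\varepsilon\le\varrho$, $U\in\mathcal C$ and $0<\mathcal L(U)\le\varrho$.

\emph{Step 2: outer boundary.} For $\varepsilon=0$, the moduli of the active sites satisfy $\dot z_x\le\alpha z_x-z_x^3+K\Delta z_x$. Hence
\[
|U_i'|\le e^{\alpha\tau}\sum_{i'}W_{ii'}|U_{i'}| .
\]
If $\mathcal L(U)>0$, some site with a nonzero state remains active for a positive time, and the cubic term makes all these inequalities strict. At $\theta=\theta_c$ we therefore have $\mathcal L(U')<\mathcal L(U)$, unless both vanish.

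So $\Phi_{\theta_c,0}$ maps every compact subset of $\{\mathcal L\le\varrho\}$ into $\{\mathcal L<\varrho\}$. The sets $\mathcal C\cap\{\mathcal L\le\varrho\}$ lie in one such compact set for all $\theta$ near $\theta_c$. By continuity, $\Phi_{\theta,\varepsilon}$ maps $\mathcal C\cap\{\mathcal L\le\varrho\}$ into $\{\mathcal L<\varrho\}$ for $\theta$ near $\theta_c$ and small $\varepsilon$. Fix such a $\theta>\theta_c$. Now $\Lambda>1$.

\emph{Step 3: inner boundary.} By Eq.~\eqref{cubic} there is $\varrho_1>0$ such that $|u'|>|u|$ for $U\in\mathcal C$, $0<|u|\le\varrho_1$ and $\varepsilon\le\varrho_1$. Combine this with Steps 1 and 2. For all small $\varepsilon$ and every $u_0\in(0,\varrho_1/2)$, the compact set
\[
\mathcal T=\{U\in\mathcal C:\ |u|\ge u_0,\ \mathcal L(U)\le\varrho\}
\]
is mapped into its interior.

\emph{Step 4: entry.} To first order in $\varepsilon$, the variables $e^{-\ii\omega t}Z_x/\varepsilon$ of the window system solve a real cooperative linear system. Its only source is $K\psi(t)\ge0$, acting on site $1$ while that site is active. Since $a>\tau$, each site becomes active before its predecessor ceases to be, so positivity is passed along the chain. Thus
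\[
\Phi_m\circ\dots\circ\Phi_1(0)=\varepsilon e^{\ii\omega(m+1)\tau}U^\sharp+O(\varepsilon^3),
\]
where $U^\sharp$ is nonnegative and nonzero. As $l_\theta$ is positive, $l_\theta\cdot U^\sharp>0$. Hence $D_\theta^kU^\sharp$ lies in the interior of $\mathcal C$ for some $k$. Fix $\varepsilon>0$ small, and then $u_0$ small. The state of the window system at step $j_1=m+1+k$ then lies in the interior of $\mathcal T$.

\emph{Step 5: the noisy chain.} Apply Lemma~\ref{reduce}(i), with a tolerance $\epsilon<c_1u_0/2$ so small that entry into $\mathcal T$ at step $j_1$, and invariance of $\mathcal T$, survive errors of size $\epsilon$. On $E$, every solution started at a time $t_0\le-1$ has its recorded state in $\mathcal T$ at all steps $j_1\le j\le N$. By Eq.~\eqref{cone}, for $j_1\le j\le N-1$,
\[
\big|X_j((j+1)\tau)-X_{j-1}(j\tau)\big|=\big|Z_j((j+1)\tau)-Z_{j-1}(j\tau)\big|\ge c_1u_0/2 .
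\]
The equality holds because both terms have source time $\tau$, so the reference path cancels.

Finally, let $\mathcal D$ be the set of $s$ for which the shifted path $B(s-\tau+\cdot)-B(s-\tau)$ belongs to $E$. This set is stationary, and by the ergodic theorem it has density $\PP(E)>0$ almost surely. In the shifted time the chain starts at $t_0=\tau-s$, which is at most $-1$ when $s\ge\tau+1$. The last inequality is then Eq.~\eqref{defect}, with $x=j-1$, $x_0=j_1-1$ and $c=c_1u_0/2$. \qed

\begin{thebibliography}{99}
\bibitem{PRK} A. Pikovsky, M. Rosenblum, and J. Kurths, \emph{Synchronization: A Universal Concept in Nonlinear Sciences} (Cambridge University Press, 2001).
\bibitem{TT} J. Teramae and D. Tanaka, Phys. Rev. Lett. \textbf{93}, 204103 (2004).
\bibitem{GP} D. S. Goldobin and A. Pikovsky, Phys. Rev. E \textbf{71}, 045201(R) (2005).
\bibitem{FGS} F. Flandoli, B. Gess, and M. Scheutzow, Probab. Theory Relat. Fields \textbf{168}, 511 (2017).
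\bibitem{DELR} T. S. Doan, M. Engel, J. S. W. Lamb, and M. Rasmussen, Nonlinearity \textbf{31}, 4567 (2018); arXiv:1710.09649.
\bibitem{GT} B. Gess and P. Tsatsoulis, \emph{Lyapunov exponents and synchronisation by noise for systems of SPDEs}, arXiv:2207.09820.
\bibitem{KvW} C. Kuehn and J. van Winden, \emph{Synchronization by noise for traveling pulses}, arXiv:2501.13565.
\bibitem{NK} K. H. Nagai and H. Kori, Phys. Rev. E \textbf{81}, 065202(R) (2010).
\bibitem{PGRP} A. V. Pimenova, D. S. Goldobin, M. Rosenblum, and A. Pikovsky, Sci. Rep. \textbf{6}, 38518 (2016).
\bibitem{LSY} K. K. Lin, E. Shea-Brown, and L.-S. Young, J. Nonlinear Sci. \textbf{19}, 497 (2009).
\bibitem{BAVP} E. Bolhasani, Y. Azizi, A. Valizadeh, and M. Perc, \emph{Synchronization of oscillators through time-shifted common inputs}, arXiv:1609.08320.
\bibitem{PL} A. B. Potapov and M. A. Lewis, Bull. Math. Biol. \textbf{66}, 975 (2004).
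\bibitem{BDNZ} H. Berestycki, O. Diekmann, C. J. Nagelkerke, and P. A. Zegeling, Bull. Math. Biol. \textbf{71}, 399 (2009).
\bibitem{DK} R. J. Deissler and K. Kaneko, Phys. Lett. A \textbf{119}, 397 (1987).
\bibitem{Vojta} T. Vojta, Phys. Rev. Lett. \textbf{90}, 107202 (2003).
\bibitem{Wein} H. F. Weinberger, SIAM J. Math. Anal. \textbf{13}, 353 (1982).
\bibitem{RS} G.-C. Rota and G. Strang, Indag. Math. \textbf{22}, 379 (1960).
\bibitem{BW} M. A. Berger and Y. Wang, Linear Algebra Appl. \textbf{166}, 21 (1992).
\bibitem{Loynes} R. M. Loynes, Proc. Cambridge Philos. Soc. \textbf{58}, 497 (1962).
\bibitem{Meerkov} S. M. Meerkov, IEEE Trans. Autom. Control \textbf{25}, 755 (1980).
\end{thebibliography}

\end{document}
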